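# Switching Requirements for Global Pose Synchronization on SE(3) over Trees without Absolute Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much switching is needed to synchronize fully actuated rigid bodies over a tree when the feedback contains only a relative pose gradient and differences of body velocities. The hybrid scheme of Lin, Wang, Su and Tayebi uses one switching axis per edge, together with an absolute damping term that brings every body to rest. We remove this term. Within their family of warped potential functions, extended to several axes, three axes are then necessary and sufficient to synchronize all masses and inertias from all initial conditions. For a block diagonal weighting matrix, we characterize the attitude potentials that achieve this, and show that a finite family needs exactly four modes. For a generic non-diagonal weighting matrix, the original one-axis design still succeeds for almost all masses and inertias. The results concern convergence. Lyapunov stability of moving formations is not claimed.

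## 1. Introduction

Pose synchronization of multiple rigid body systems asks the bodies to agree on a position and an attitude. The topology of $SO(3)$ obstructs global stabilization by continuous feedback, and hybrid feedback is the usual remedy. One approach switches within a finite synergistic family of potential functions (Mayhew and Teel, 2013), where two modes suffice (Berkane and Tayebi, 2017). Another warps a single potential by a rotation about a fixed axis, whose angle flows and jumps (Wang and Tayebi, 2022). The second approach gives global synchronization over trees on $SO(3)$ (Boughellaba et al., 2025a), and on $SE(3)$ with a non-diagonal weighting matrix (Lin et al., 2026a,b).

However, the schemes of Lin et al. damp the velocity of each body, so they stop the formation as well as synchronizing it. Less is known when the common motion is left free. Nair and Leonard (2007) prove stability by energy methods, and add absolute damping to obtain exponential convergence. Sarlette et al. (2009) obtain a local energy-shaping result on $SO(3)$ with relative dissipation. Boughellaba et al. (2025b) allow a nonzero common angular velocity under continuous attitude feedback. We know of no global result on $SE(3)$ for a gradient law with velocity differences and no inertia compensation.

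In this work, we set the absolute damping gain in the law of Lin et al. (2026a) to zero. Removing the undesired critical points is then no longer enough, because the gyroscopic torque of a spinning body can balance any torque orthogonal to its spin axis. This leads to a stronger requirement, which we call axial synergy. All results below are for trees.

1. For a block diagonal weighting matrix, axial synergy is necessary and sufficient for global synchronization of arbitrary bodies (Theorem 1).
2. For every weighting matrix, a warped potential with at most two axes fails for some bodies, whatever its tuning. An explicit three-axis design works for all bodies (Theorem 2).
3. Every two-mode family fails for some bodies. For a block diagonal weighting matrix, the least number of modes that works for all bodies is four (Theorem 3).
4. For a generic non-diagonal weighting matrix, the original one-axis design works for almost all inertias, provided two leaves have different masses (Theorem 4).

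The warped potential and the Lyapunov function come from the works above. Vector-valued warping variables are also known; see Tayebi et al. (2026) and the references therein.

## 2. Preliminaries

### 2.1 Notations

For $x,y\in\mathbb R^3$, let $x^\times y=x\times y$. The map $\psi:\mathbb R^{3\times3}\to\mathbb R^3$ is defined by $\operatorname{tr}(A^\top x^\times)=2x^\top\psi(A)$. For $n\in\mathbb S^2$, the rotation $\mathcal R_a(\phi,n)=\exp(\phi n^\times)$ has unit quaternions $\pm s$, where $s=(s_0,s_v)=(\cos\frac\phi2,\,n\sin\frac\phi2)$. A rotation by $\pi$ is called a half-turn.

We use the Borsuk–Ulam theorem in the following form: a continuous odd map $\mathbb S^l\to\mathbb R^q$ with $q\le l$ has a zero.

### 2.2 Poses and Weighting Matrices

A pose is written $X=\mathcal T(R,p)\in SE(3)$, and a body velocity $\xi=(\omega,v)$ corresponds to $\xi^\wedge\in\mathfrak{se}(3)$. Following Lin et al. (2026a), fix a symmetric weighting matrix and set

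$$\mathbb A=\begin{bmatrix}A&b\\ b^\top&d\end{bmatrix},\qquad c=\frac bd,\qquad W=A-\frac{bb^\top}d,\qquad \bar W=\tfrac12(\operatorname{tr}(W)I_3-W),$$

where $d>0$, $W\succeq0$ and $\bar W\succ0$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\bar W$, and let $V(R)=\operatorname{tr}(W(I_3-R))$. For $n,e\in\mathbb S^2$ with $e\perp n$, direct computation gives

$$V(R)=4s_v^\top\bar Ws_v,\qquad n^\top\psi(W\mathcal R_a(\phi,n))=\sin\phi\;n^\top\bar Wn,\tag{1}$$

$$\psi(W\mathcal R_a(\pi,n))=n\times Wn,\tag{2}$$

$$\mathcal R_a(\pi,n)\mathcal R_a(\vartheta,e)=\mathcal R_a\big(\pi,\;\cos\tfrac\vartheta2\,n+\sin\tfrac\vartheta2\,n\times e\big).\tag{3}$$

### 2.3 Graph Theory

The network has $N\ge2$ vertices, and $\mathcal N_i$ is the set of neighbors of vertex $i$. The edges are oriented arbitrarily. The sets $\mathcal M_i^+$ and $\mathcal M_i^-$ contain the edges whose positive and negative end, respectively, is $i$. A leaf is a vertex with one neighbor.

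## 3. Problem Statement

Body $i$ obeys

$$\dot X_i=X_i\xi_i^\wedge,\qquad J_i\dot\omega_i+\omega_i\times J_i\omega_i=\tau_i,\qquad m_i(\dot v_i+\omega_i\times v_i)=f_i,\tag{4}$$

with $m_i>0$, $J_i=J_i^\top\succ0$ and input $u_i=(\tau_i,f_i)$. For $k\in\mathcal M_i^+\cap\mathcal M_j^-$, let $\bar X_k=X_j^{-1}X_i=\mathcal T(\bar R_k,\bar p_k)$. The following is assumed throughout.

**Assumption 1.** The graph is an undirected tree.

Each edge carries a switching variable $\theta_k\in\mathcal Q$, where $\mathcal Q$ is a Euclidean space or a finite set. The edge potential is

$$U(X,\theta)=P(R,\theta)+\tfrac d2\|p-(I_3-R)c\|^2.\tag{5}$$

Here $P\ge0$ is smooth, has compact sublevel sets, and can vanish only where $R=I_3$. For finite $\mathcal Q$ we put $\nabla_\theta P=0$. Define $\psi_P$ by

$$\tfrac{\mathrm d}{\mathrm dt}P(R\exp(tx^\times),\theta)\big|_{t=0}=2x^\top\psi_P(R,\theta).$$

A *design* consists of $P$, a gap $\delta>0$ and a finite nonempty reset set $\Theta\subset\mathcal Q$, with $\Theta=\mathcal Q$ when $\mathcal Q$ is finite. Put

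$$\mu(R,\theta)=P(R,\theta)-\min_{\theta'\in\Theta}P(R,\theta'),\qquad\mathcal F=\{\mu\le\delta\},\qquad\mathcal J=\{\mu\ge\delta\}.$$

The system may flow when every $(\bar R_k,\theta_k)$ lies in $\mathcal F$, and then $\dot\theta_k=-k_\theta\nabla_\theta P(\bar R_k,\theta_k)$. At a jump, one or more edges lying in $\mathcal J$ reset $\theta_k$ to a minimizer of $P(\bar R_k,\cdot)$ over $\Theta$. All other states are unchanged. Solutions are understood as in Goebel et al. (2012).

Let $\kappa=k_Xd/2$, $z_i=p_i+R_ic$ and $\psi_k=\psi_P(\bar R_k,\theta_k)$. On an edge joining $i$ and $j$, the last term of (5) equals $\frac d2\|z_i-z_j\|^2$. Define

$$f_i^0=-\kappa R_i^\top\sum_{j\in\mathcal N_i}(z_i-z_j),\qquad\sigma_i=-k_X\sum_{k\in\mathcal M_i^+}\psi_k+k_X\sum_{k\in\mathcal M_i^-}\bar R_k\psi_k.$$

For arbitrary gains $k_X,k_e,k_\theta>0$, the control law is

$$u_i=\begin{bmatrix}\sigma_i+c\times f_i^0\\ f_i^0\end{bmatrix}-k_e\sum_{j\in\mathcal N_i}(\xi_i-\xi_j).\tag{6}$$

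The first term is $-k_X/2$ times the gradient of $\sum_kU(\bar X_k,\theta_k)$ with respect to $X_i$, in body coordinates. Thus (6) is the law of Lin et al. (2026a), for a general $P$, without its term $-k_\xi\xi_i$.

We say that the closed loop *synchronizes globally* if every maximal solution satisfies $U(\bar X_k,\theta_k)\to0$ and $\xi_i-\xi_j\to0$ on every edge. This implies $\bar X_k\to I_4$ and $u_i\to0$.

**Lemma 1.** In the state $(\bar X_k,\theta_k,\xi_i)_{k,i}$, every maximal solution is bounded, jumps finitely often and exists for all $t\ge0$. Its limit set consists of bounded flow trajectories, called *limit motions*, on which all $\xi_i$ equal a common $(\omega,v)$, each $\theta_k$ is constant, $\nabla_\theta P(\bar R_k,\theta_k)=0$ and $(\bar R_k,\theta_k)\in\mathcal F$. With $\beta=\dot v+\omega\times v$, every limit motion has the following properties.

1. If two leaves have different masses, or if all $\bar R_k\equiv I_3$, then $\beta\equiv0$ and all $z_i$ coincide.
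2. If $\omega\equiv0$, then all $\psi_k\equiv0$.

**Proof.** Consider the function of Lin et al. (2026a),

$$\bar V=k_X\sum_kU(\bar X_k,\theta_k)+\sum_i\big(\omega_i^\top J_i\omega_i+m_i\|v_i\|^2\big).$$

It has compact sublevel sets and drops by at least $k_X\delta$ at each jump. Along flows,

$$\dot{\bar V}=-k_Xk_\theta\sum_k\|\nabla_\theta P(\bar R_k,\theta_k)\|^2-2k_e\sum_{\text{edges}}\|\xi_i-\xi_j\|^2.$$

A state that cannot jump is interior to the flow set, so maximal solutions exist for all $t\ge0$. LaSalle's principle, applied after the last jump, gives the description of the limit set.

On a limit motion, let $\dot G=G\omega^\times$, $G(0)=I_3$ and $C_i=R_i(0)$. Equal body velocities give $R_i=C_iG$ (cf. Sarlette et al., 2010), so $\bar R_k=G^\top\bar R_k(0)G$. Equations (4) become

$$m_iC_iG\beta=-\kappa\sum_{j\in\mathcal N_i}(z_i-z_j),\tag{7}$$

$$J_i\dot\omega+\omega\times J_i\omega=m_i\,c\times\beta+\sigma_i.\tag{8}$$

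Moreover, $\dot z_i=C_iw$ with $w=G(v+\omega\times c)$.

Let $y=\frac{\mathrm d}{\mathrm dt}(G\beta)$. For a leaf $i$ with neighbor $j$, differentiating (7) gives $C_i(\kappa w+m_iy)=\kappa C_jw$. Taking norms yields

$$2\kappa w^\top y+m_i\|y\|^2=0.$$

Two different leaf masses therefore force $y\equiv0$. Then $G\beta=\frac{\mathrm d}{\mathrm dt}(Gv)$ is constant, and it vanishes because $v$ is bounded. If instead all $C_i$ are equal, summing (7) gives $\beta\equiv0$. In both cases, (7) and connectedness show that the $z_i$ coincide.

If $\omega\equiv0$, each $\sigma_i$ is constant and equals $-m_ic\times\dot v$. Boundedness of $v$ gives $\sigma_i=0$. Removing leaves one at a time gives $\psi_k=0$ for all $k$. ∎

In particular, global synchronization follows once $U$ vanishes on every edge of every limit motion.

## 4. Potential Function Design

### 4.1 Axial Synergy and Its Obstructions

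A design is *synergistic* if $P$ vanishes at each of its critical points in $\mathcal F$. We need a stronger property.

**Definition 1.** A point $(R,\theta)$ is *axially critical* if $\nabla_\theta P(R,\theta)=0$ and some $n\in\mathbb S^2$ satisfies $Rn=n$ and $n^\top\psi_P(R,\theta)=0$. A design is *axially synergistic* if $P$ vanishes at each axially critical point in $\mathcal F$.

Two classes of designs are considered. A design with *$q$ modes* has $|\mathcal Q|=q$ and arbitrary $P$. A design with *$r$ axes* has an $r$-dimensional subspace $\mathcal Q\subset\mathbb R^3$ and

$$P(R,\theta)=V(S)+\tfrac\gamma2\|\theta\|^2,\qquad S=R\exp(\theta^\times),\qquad\gamma>0.\tag{9}$$

In this case $\psi_P=\exp(\theta^\times)\psi(WS)$. The potential of Lin et al. (2026a) is the case $r=1$.

**Lemma 2.**

1. A design with at most two axes, or at most two modes, has an axially critical point at which $R$ is a half-turn and $\mu\le0$.
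2. A design with at most three modes has an axially critical point with $R\ne I_3$ and $\mu<\delta$.

**Proof.** For the first statement, it suffices to find a half-turn $R=\mathcal R_a(\pi,n)$ and a global minimizer $\theta$ of $P(R,\cdot)$ with $n^\top\psi_P=0$. For $r=0$, any $n$ works by (2).

*One axis.* Let $n$ minimize $n^\top\bar Wn$ over the unit circle of $\mathcal Q^\perp$. By (3), $S$ is a half-turn about an axis in $\mathcal Q^\perp$ for every $\theta$. Hence $\theta=0$ is a global minimizer by (1), and (2) gives $n^\top\psi_P=0$.

*Two axes.* Let $n$ be normal to $\mathcal Q$, and let $\theta$ be a global minimizer. If $\theta=0$, apply (2). Otherwise write $\theta=\vartheta e$ with $\|e\|=1$ and $\vartheta>0$. Then $\vartheta\le\pi$, since a shorter vector would otherwise give the same $S$. By (3), $S$ is the half-turn about $n'=\cos\frac\vartheta2\,n+\sin\frac\vartheta2\,n\times e$.

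Rotate $e$ about $n$ at unit speed, keeping $\vartheta$ fixed. Then $n'$ has velocity $-\sin\frac\vartheta2\,e$, so minimality gives $e^\top\bar Wn'=0$. Since $e\perp n'$, it follows that $e\perp Wn'$. By (2), $\psi(WS)$ is parallel to $e$. Hence so is $\psi_P$, and $e\perp n$.

*At most two modes.* The map $n\mapsto\big(n^\top\psi_P(\mathcal R_a(\pi,n),\theta)\big)_{\theta\in\mathcal Q}$ is continuous and odd on $\mathbb S^2$. Take one of its zeros and a minimizing mode there.

For the second statement, suppose that no such point exists. For $\theta\in\mathcal Q$, let $O_\theta=\{s\in\mathbb S^3:\mu(R(s),\theta)<\delta\}$. The odd function $s_v^\top\psi_P(R(s),\theta)$ has no zero on the open set $O_\theta$, except at $s=(\pm1,0)$. Small punctured neighborhoods of these two points are connected. Its sign therefore extends to a continuous odd function $\epsilon_\theta:O_\theta\to\{\pm1\}$.

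Extend $\epsilon_\theta(s)\,(\delta-\mu(R(s),\theta))$ by zero outside $O_\theta$. These functions are the components of a continuous odd map $\mathbb S^3\to\mathbb R^{|\mathcal Q|}$. The map never vanishes, because a minimizing mode has $\mu=0$. This contradicts the Borsuk–Ulam theorem. ∎

### 4.2 Two Axially Synergistic Designs

**Lemma 3.** Consider (9) with $\mathcal Q=\mathbb R^3$. Let $\Theta$ be a finite subset of the closed ball of radius $\pi$ such that every point of the ball is within distance $\eta$ of $\Theta$. Suppose that

$$0<\gamma\le\frac{2\lambda}{\pi^2},\qquad\Lambda\eta^2+\delta<\frac{\gamma\pi^2}2.\tag{10}$$

Then the design is axially synergistic. Moreover, the differential of $R\mapsto\nabla_\theta P(R,\theta)$ is injective at every point of $\mathcal F$.

**Proof.** The derivative of $\theta\mapsto\exp(\theta^\times)$ in body coordinates is $D=\int_0^1\exp(-t\theta^\times)\,\mathrm dt$. It satisfies $\|D\|\le1$ and $D^\top\theta=\theta$, and it is invertible for $\|\theta\|<2\pi$. Thus

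$$\nabla_\theta P=D^\top\big(2\psi(WS)+\gamma\theta\big).\tag{11}$$

Write $R=\exp(-\theta_0^\times)$ with $\|\theta_0\|\le\pi$, and take $\theta'\in\Theta$ within $\eta$ of $\theta_0$. Since $\|D\|\le1$, the angle of $R\exp(\theta'^\times)$ is at most $\eta$. Hence $P(R,\theta')\le\Lambda\eta^2+\gamma\pi^2/2$. By (10), $P<\gamma\pi^2\le2\lambda$ on $\mathcal F$. Consequently, on $\mathcal F$,

$$\|\theta\|<\tfrac{3\pi}2,\qquad V(S)<2\lambda,\qquad S=\mathcal R_a(\alpha,a)\ \text{ with }\ 0\le\alpha<\tfrac\pi2.$$

Take a point of $\mathcal F$ with $\nabla_\theta P=0$. By (11), $\psi(WS)=\psi_P=-\gamma\theta/2$. If $\theta=0$, then (1) gives $\alpha=0$, so $P=0$.

Otherwise write $\theta=\vartheta e$ with $\vartheta>0$ and $\|e\|=1$. Then $\alpha>0$, and (1) gives $a^\top e<0$. A quaternion of $R=S\,\mathcal R_a(-\vartheta,e)$ satisfies

$$e^\top s_v=(a^\top e)\sin\tfrac\alpha2\cos\tfrac\vartheta2-\cos\tfrac\alpha2\sin\tfrac\vartheta2.$$

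This is negative for $\vartheta\le\pi$. For $\pi<\vartheta<3\pi/2$, it is at most $-\sin\frac{\alpha+\vartheta}2<0$. So $R\ne I_3$, and its axis is not orthogonal to $\psi_P$. The point is therefore not axially critical.

For injectivity, let $y\in\mathbb S^2$ and $g(t)=V(S\exp(ty^\times))$. The quaternions at $t=0$ and $t=\pi$ are orthogonal, so their squared scalar parts sum to at most one. By (1), $g(0)+g(\pi)\ge4\lambda$. Since $g$ is a linear combination of $1$, $\cos t$ and $\sin t$,

$$2y^\top\psi(WSy^\times)=g''(0)=\tfrac12\big(g(\pi)-g(0)\big)\ge2\lambda-V(S)>0.$$

The claim follows from (11) and the invertibility of $D$. ∎

**Lemma 4.** Let $\mathcal Q=\{0,1,2,3\}$ and $a_0=0$, and let $a_1,a_2,a_3$ be the standard basis of $\mathbb R^3$. For $0<\delta<4\lambda/13$, the following potential gives an axially synergistic design:

$$P(R,\theta)=\frac{4s_v^\top\bar Ws_v}{(s_0+a_\theta^\top s_v)^2+\|s_v\|^2}.\tag{12}$$

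**Proof.** The expression is smooth and even in $s$, and it vanishes exactly at $R=I_3$. For $0<\phi<2\pi$,

$$P(\mathcal R_a(\phi,n),\theta)=\frac{4n^\top\bar Wn}{1+(\cot\frac\phi2+a_\theta^\top n)^2}.$$

The point is axially critical exactly when the derivative in $\phi$ vanishes, that is, when $\cot\frac\phi2=-a_\theta^\top n$. There,

$$\mu=4n^\top\bar Wn\,\frac{x}{1+x},\qquad x=\max_l\big((a_l-a_\theta)^\top n\big)^2.$$

The numbers $0,n_1,n_2,n_3$ span an interval of length at least $1/\sqrt3$, so $x\ge1/12$. Hence $\mu\ge4\lambda/13>\delta$. ∎

**Remark 1.** Lemmas 3 and 4 need only $\bar W\succ0$. They cover isotropic $W$ and $W$ of rank two, both of which are excluded by the one-axis tuning in Lin et al. (2026b, Lemma 3).

## 5. Hybrid Pose Synchronization without Absolute Damping

### 5.1 A Criterion

**Theorem 1.** An axially synergistic design synchronizes globally, for all inertias, under any one of the following conditions:

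- **(C1)** $b=0$.
- **(C2)** Two leaves have different masses.
- **(C3)** The differential of $R\mapsto\nabla_\theta P(R,\theta)$ is injective on $\mathcal F$.

Conversely, if $b=0$ and the design is not axially synergistic, then global synchronization fails for some pair of bodies.

**Proof.** Consider a limit motion. We show that $P$ vanishes on every edge. Then all $\bar R_k\equiv I_3$, and Lemma 1(1) shows that $U$ vanishes too.

If $\omega\equiv0$, every edge is at a critical point of $P$ by Lemma 1(2), and we are done. Otherwise shift time so that $\omega(0)\ne0$. With $\chi=G(c\times\beta)$, equation (8) reads

$$\tfrac{\mathrm d}{\mathrm dt}(GJ_i\omega)=m_i\chi+G\sigma_i.\tag{13}$$

*Step 1: each edge has a unit vector $\nu_k$, fixed by $\bar R_k(0)$, such that $\int_0^t\nu_k^\top\chi$ is bounded.* Under (C1) or (C2) one has $\chi\equiv0$, so any fixed unit vector will do.

Under (C3), differentiating $\nabla_\theta P(\bar R_k,\theta_k)\equiv0$ shows that each $\bar R_k$ is constant. Since $\dot{\bar R}_k=\bar R_k(\omega-\bar R_k^\top\omega)^\times$, every $\bar R_k(0)$ fixes $\nu=\omega(0)/\|\omega(0)\|$. Hence every $\bar R_k(t)$ fixes $G^\top\nu$, and

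$$\sum_i\nu^\top G\sigma_i=k_X\sum_k(G^\top\nu)^\top(\bar R_k-I_3)\psi_k=0.$$

Summing (13) shows that $\nu^\top\chi$ is the derivative of a bounded function. Take $\nu_k=\nu$.

*Step 2: induction on the edges.* Suppose that $P\equiv0$, and hence $\psi_P\equiv0$, on the edges already removed. Let $i$ be a leaf of the remaining tree, and let $k$ be its edge. The vector $n_k=G^\top\nu_k$ is fixed by $\bar R_k$, so $\nu_k^\top G\sigma_i=\mp k_Xn_k^\top\psi_k$.

By (13) and Step 1, the integral of $n_k^\top\psi_k$ is bounded. Thus $n_k^\top\psi_k\to0$ along some sequence of times. By compactness, $(\bar R_k,\theta_k)$ accumulates at an axially critical point of $\mathcal F$. Axial synergy shows that this point is $(I_3,\theta_k)$ and that $P(I_3,\theta_k)=0$. The trace of $\bar R_k=G^\top\bar R_k(0)G$ is constant, so $\bar R_k\equiv I_3$. Edge $k$ can now be removed.

For the converse, we first note that, given $n\in\mathbb S^2$ and $\tau\perp n$, the matrix

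$$J=j_0I_3+(\tau\times n)n^\top+n(\tau\times n)^\top\tag{14}$$

satisfies $n\times Jn=\tau$. For $j_0>2\|\tau\|$ it is positive definite and obeys the triangle inequalities of a physical inertia matrix.

Let $(R,\theta)\in\mathcal F$ be axially critical, with axis $n$ and $P>0$. Keep $\theta$ fixed, and put $p_1=p_2=0$, $R_2=\exp(tn^\times)$ and $R_1=R_2R$. Both body velocities equal $(n,0)$. The forces vanish, and the torques $-k_X\psi_P$ and $k_XR\psi_P$ are constant and orthogonal to $n$. Choosing $J_1$ and $J_2$ by (14) makes this a solution on which $U$ is a positive constant. ∎

### 5.2 The Number of Axes and Modes

At a half-turn, the last construction extends to every $b$ and every tree.

**Lemma 5.** Suppose that $(R,\theta)$ is axially critical, $R=\mathcal R_a(\pi,n)$ and $\mu<\delta$. For every $m>0$ there is an inertia matrix $J$ with the following property. On every tree, the bodies $(m_i,J_i)=|\mathcal N_i|\,(m,J)$ admit a solution that never jumps and has $\bar R_k\equiv R$ on all edges.

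**Proof.** Let $c_\perp=c-(n^\top c)n$, $\Omega^2=4\kappa/m$ and $G=\exp(\Omega tn^\times)$. Color the tree with two colors so that neighbors differ. Put $R_i=G$ or $R_i=GR$ according to the color, and set $p_i=R_ic_\perp$ and $\theta_k=\theta$. Then all $\bar R_k=R$, and all body velocities equal $(\Omega n,\Omega n\times c_\perp)$.

For neighbors $i$ and $j$,

$$R_i^\top(z_i-z_j)=(I_3-R)(c_\perp+c)=4c_\perp.$$

Each edge therefore exerts the body force $-4\kappa c_\perp=m\,\omega\times v$ on each of its ends. This verifies the force equations.

Since $R\psi_P=-\psi_P$, each edge also exerts the same body torque $\tau=-k_X\psi_P-4\kappa\,c\times c_\perp$ on both ends. This torque is orthogonal to $n$. By (14), we can choose $J$ with $\Omega^2n\times Jn=\tau$, which verifies the torque equations. ∎

**Theorem 2.** Fix any weighting matrix, any tree and any positive gains.

1. Every design (9) with at most two axes fails to synchronize globally for some bodies. For $N=2$, the bodies can be taken identical.
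2. The three-axis design of Lemma 3 synchronizes globally for all masses and inertias.

**Proof.** The first statement follows from Lemmas 2(1) and 5. The second follows from Lemma 3 and Theorem 1 with (C3). ∎

**Theorem 3.** Consider designs with finitely many modes.

1. For every weighting matrix and every tree, each design with at most two modes fails to synchronize globally for some bodies.
2. If $b=0$, each design with three modes fails for some pair of bodies.
3. The four-mode design of Lemma 4 synchronizes globally if $b=0$ or if two leaves have different masses.

In particular, for $b=0$, four is the least number of modes that works for all trees and all bodies.

**Proof.** Lemmas 2(1) and 5 give the first statement. Lemma 2(2) and the converse in Theorem 1 give the second. Lemma 4 and Theorem 1 with (C1) or (C2) give the third. ∎

**Remark 2.** The limiting motion need not be rest. Every synchronized uniform translation is a solution. For identical bodies, so is every synchronized free motion.

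**Remark 3.** The difference $\xi_i-\xi_j$ requires each body to know its own velocity. It cannot be replaced by dampers that exert equal and opposite wrenches, as a standard energy–momentum argument shows.

Such dampers conserve the linear momentum $\Pi$ and the angular momentum $H$ about the center of mass, and they do not increase $\bar V$. Synchronization then requires the initial state to satisfy

$$\bar V\ge\frac{\|\Pi\|^2}{\sum_im_i}+\frac{\|H\|^2}{\lambda_{\max}(\sum_iJ_i)}.$$

Spread the bodies out and spin the formation rigidly about a principal axis with moment $I_*>\lambda_{\max}(\sum_iJ_i)$. Then $\bar V=k_X\sum_kU+\|H\|^2/I_*$. For large $\|H\|$, the required inequality fails at this state and at all nearby states, whatever the design.

### 5.3 One Axis with a Non-Diagonal Weighting Matrix

The bodies in Lemma 5 have equal leaf masses. When two leaf masses differ and $b\ne0$, a limit motion with unequal attitudes can spin only about the body axis $b$. This makes one switching axis sufficient for almost all bodies.

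Write the one-axis potential as

$$P(R,\theta)=V(R\,\mathcal R_a(\theta,u_c))+\tfrac\gamma2\theta^2,\qquad u_c\in\mathbb S^2,\quad\theta\in\mathbb R.$$

With $L_\theta=\mathcal R_a(\theta,u_c)u_c^\times W$, one has

$$\partial_\theta P=\gamma\theta-\operatorname{tr}(L_\theta R).\tag{15}$$

**Assumption 2.** One has $b^\top\bar Wu_c\ne0$, and there is no $\theta$ for which $x^\top L_\theta x$ is constant on the unit circle of $b^\perp$.

Write $\hat b=b/\|b\|$.

**Lemma 6.**

1. Fix $W$ and a synergistic one-axis design. Then Assumption 2 holds for almost every $b$.
2. Under Assumption 2, the function $F(\phi,\theta)=P(\mathcal R_a(\phi,\hat b),\theta)$ has finitely many critical points, with $\phi$ taken modulo $2\pi$.
3. Fix $\sigma_1,\sigma_2\in\mathbb R^3$. For almost every $(J_1,J_2)$, the equations $J_i\dot\omega+\omega\times J_i\omega=\sigma_i$, $i=1,2$, have no common solution with $\omega\not\equiv0$.

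**Proof.** The three statements are proved in Appendix A. ∎

**Theorem 4.** Consider a synergistic one-axis design, such as that of Lin et al. (2026a), satisfying Assumption 2. Suppose that two leaves have different masses. Then the closed loop synchronizes globally for almost every $(J_1,\dots,J_N)$.

**Proof.** On a limit motion, Lemma 1(1) gives $\beta\equiv0$ and shows that all $z_i$ coincide. If $\omega\equiv0$, then Lemma 1(2) and synergy give $U\equiv0$. It remains to exclude $\omega\not\equiv0$ outside a null set of inertias.

Suppose first that all $\bar R_k\equiv I_3$. Each $\theta_k$ is one of the finitely many roots of $\gamma\theta+2u_c^\top\bar Wu_c\sin\theta$. Hence $(\sigma_1,\sigma_2)$ is constant and belongs to a finite set that does not depend on the inertias. Equation (8) and Lemma 6(3) exclude this case.

Suppose next that $C_i\ne C_j$ for some $i,j$. From $\dot z_i=\dot z_j$,

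$$(C_i-C_j)\big(Gv+\tfrac{\mathrm d}{\mathrm dt}(Gc)\big)=0.$$

The vector $Gv$ is constant because $\beta\equiv0$. Thus the bounded function $(C_i-C_j)Gc$ has a constant derivative, and is therefore constant. Since $C_i-C_j$ has rank two, $Gc$ stays on a line. It also stays on a sphere, so it is constant. Hence $\omega=\Omega(t)\hat b$ and $G=\mathcal R_a(\alpha,\hat b)$, where $\dot\alpha=\Omega\not\equiv0$.

Let $\ell$ be a leaf with edge $k$. Then $\bar R_k=\mathcal R_a(\phi,n)$, with $\phi$ constant and $n=\mathcal R_a(-\alpha,\hat b)\,n(0)$. The right side of (15) is a trigonometric polynomial in $\alpha$ that vanishes on an interval, and hence identically. Rodrigues' formula gives

$$\bar R_k=\cos\phi\,I_3+\sin\phi\,n^\times+(1-\cos\phi)nn^\top.$$

The second harmonic of the polynomial therefore comes only from $(1-\cos\phi)\,n_\perp^\top L_{\theta_k}n_\perp$, where $n_\perp$ is the projection of $n$ onto $b^\perp$. Assumption 2 forces $(1-\cos\phi)n_\perp=0$. So $\bar R_k$ is a constant rotation about $\hat b$, and $\sigma_\ell$ is constant.

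Equation (8) now reads

$$\dot\Omega\,J_\ell\hat b+\Omega^2\,\hat b\times J_\ell\hat b=\sigma_\ell.$$

Its component along $\hat b$ shows that $\dot\Omega$ is constant. Since $\Omega$ is bounded, $\dot\Omega=0$ and $\hat b^\top\psi_k=0$. The edge is thus at a critical point of $F$.

By Lemma 6(2), $\hat b\times J_\ell\hat b=\sigma_\ell/\Omega^2$ lies in a fixed finite union of lines in $b^\perp$. The linear map $J\mapsto\hat b\times J\hat b$ is onto $b^\perp$ by (14). So this occurs only for a null set of $J_\ell$. ∎

## 6. Example

Take $W=\operatorname{diag}(1,2,3)$, $d=1$ and $b=0$. The tuning rule of Lin et al. (2026a) admits

$$u_c=\big(0,\sqrt{2/5},\sqrt{3/5}\big)^\top,\qquad\gamma=0.2,\qquad\Theta=\{\pi\},\qquad\delta=0.5.$$

With any $k_\xi>0$, their theorem gives global asymptotic stability.

Now set $k_\xi=0$, and consider two identical bodies with $J=\operatorname{diag}(5,4,3)$. The axis from Lemma 2 is $n=(0,\sqrt{3/5},-\sqrt{2/5})^\top$. Since $J=6I_3-W$, one has $n\times Jn=-n\times Wn$. Therefore

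$$\bar R_1=\mathcal R_a(\pi,n),\quad\bar p_1=0,\quad\theta_1=0,\quad\omega_1=\omega_2=\sqrt{k_X}\,n,\quad v_1=v_2=0$$

is an equilibrium with $\mu\le0$. The bodies spin forever a half-turn apart, and no reset occurs.

Here $\lambda=1.5$ and $\Lambda=2.5$. The three-axis design with $\gamma=0.3$, $\eta=0.7$ and $\delta=0.2$ satisfies (10), so it synchronizes all bodies. The four-mode design with $\delta=0.4$ does the same.

Alternatively, keep the one-axis design and the same $W$, but take $b=(0,1,0)^\top$. Then $b^\top\bar Wu_c\ne0$, and on $b^\perp$,

$$x^\top L_\theta x=2\sqrt{2/5}\,x_1x_3\cos\theta-\big(x_1^2+\tfrac65x_3^2\big)\sin\theta.$$

This is never constant on the unit circle. By Theorem 4, the design synchronizes almost all bodies.

## 7. Conclusion

On trees, the absolute damping in the scheme of Lin et al. can be removed without losing global synchronization, at the cost of more switching. To handle arbitrary bodies, the warped potential (9) needs exactly three axes. For a block diagonal weighting matrix, a finite family needs exactly four modes. A generic non-diagonal weighting matrix lets one axis handle almost all bodies. The exact number of modes for $b\ne0$ is not determined here: at least three are needed, and four suffice when two leaves have different masses.

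## Appendix A. Proof of Lemma 6

We use two facts about semialgebraic sets (Bochnak et al., 1998). A set with fibers of dimension at most $q$ over a base of dimension $l$ has dimension at most $l+q$. The image of a set of dimension at most $l$ under a projection has dimension at most $l$, and the points with infinite fibers form a set of dimension at most $l-1$.

*Statement 1.* We first show that $x^\top L_\theta x$ is never a multiple of $\|x\|^2$ on $\mathbb R^3$. Since $u_c^\top L_\theta=0$, the multiple would be zero. Then $L_\theta$ would be skew-symmetric, so $L_\theta u_c=0$ and $u_c$ would be an eigenvector of $W$. The vector $n$ in the one-axis case of Lemma 2 would be an eigenvector too. By (2), $(\mathcal R_a(\pi,n),0)$ would be a critical point in $\mathcal F$, contradicting synergy.

If $x^\top L_\theta x-\rho\|x\|^2$ vanishes on a plane, it is a product of two real linear forms. Then $\rho$ is the middle eigenvalue of the symmetric part of $L_\theta$. Each $\theta$ therefore gives at most two such planes. These depend semialgebraically on $(\cos\theta,\sin\theta)$, so their unit normals form a set of dimension at most one. The condition $b^\top\bar Wu_c\ne0$ excludes only one more great circle.

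*Statement 2.* Write $F=F_0(\theta)+F_1(\theta)\cos\phi+F_2(\theta)\sin\phi$. The functions $F_0-\gamma\theta^2/2$, $F_1$ and $F_2$ are linear combinations of $1$, $\cos\theta$ and $\sin\theta$. They satisfy

$$F_1(0)=-2\hat b^\top\bar W\hat b\ne0,\qquad F_2(0)=0,\qquad F_2'(0)=2\hat b^\top\bar Wu_c\ne0.$$

Let $\varrho=F_1^2+F_2^2$. At a critical point,

$$F_1\sin\phi=F_2\cos\phi,\qquad F_0'+F_1'\cos\phi+F_2'\sin\phi=0.\tag{16}$$

The first equation gives $(F_1,F_2)=\pm\sqrt\varrho\,(\cos\phi,\sin\phi)$. The second then gives $4\varrho(F_0')^2-(\varrho')^2=0$. This analytic function of $\theta$ is not identically zero, because it tends to infinity along $2\pi\mathbb N$. The second equation in (16) also bounds $|\theta|$. Hence only finitely many $\theta$ occur.

For each such value $\theta_*$, (16) has at most two solutions $\phi$, unless $F_1,F_2,F_1',F_2'$ all vanish at $\theta_*$. In that case, $F_1$ and $F_2$ are multiples of $1-\cos(\theta-\theta_*)$. Then $F_1(0)\ne0=F_2(0)$ forces $F_2\equiv0$, contradicting $F_2'(0)\ne0$.

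*Statement 3.* Consider the linear map $J\mapsto Jy+\omega\times J\omega$ on symmetric matrices. If $y=0$ and $\omega\ne0$, it has rank two by (14).

If $y\ne0$, it has rank three. Indeed, suppose that $x\ne0$ is orthogonal to its range. Taking $J=\zeta\zeta^\top$ gives

$$(x^\top\zeta)(y^\top\zeta)=-\big((x\times\omega)^\top\zeta\big)(\omega^\top\zeta)\qquad\text{for all }\zeta.$$

The left side is a nonzero polynomial, so $x\times\omega\ne0$. Unique factorization makes $x$ parallel to $\omega$ or to $x\times\omega$, and both are impossible.

Now consider the tuples $(\omega,y,J_1,J_2)$ with $J_iy+\omega\times J_i\omega=\sigma_i$ for $i=1,2$. Those with $y=0\ne\omega$ form a set of dimension at most $3+8=11$. Those with $y\ne0$ form a set of dimension at most $6+6=12$. The pairs $(J_1,J_2)$ form a space of dimension $12$. Hence almost every pair admits no tuple of the first kind and only finitely many of the second.

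A nonzero constant common solution gives a tuple of the first kind. A nonconstant common solution gives infinitely many of the second kind, with $y=\dot\omega$. Both are therefore excluded. ∎
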